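\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_{\mathrm C}}
\newcommand{\bA}{\mathbf A}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Eall}{\mathcal E^{\mathrm{all}}_{n,M}}
\newcommand{\Eagg}{\mathcal E^{\mathrm{agg}}_{n,M}}
\newcommand{\Ecp}{\mathcal E^{\mathrm{Cp}}_{n,M}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{\underline{#1}}\ }

\title{Exact minimax constants for convex aggregation of affine estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

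\begin{document}
\maketitle

\begin{abstract}
In convex aggregation of affine estimators, one sample of size $n$ is used both to compute $M$ candidates and to combine them. Peng [arXiv:2609.07166] showed that the minimax excess risk has the same order as for deterministic candidates, and that Mallows' $C_p$ attains this order.

Under Gaussian noise, we determine the minimax excess risk up to a factor $1+o(1)$ on both sides of the elbow $M\asymp\sqrt n$. For $1\ll M\ll\sqrt n$ it is $2\sigma^2M/n$. Mallows' $C_p$ misses this value by a factor of at least two, and a criterion with a corrected trace term attains it. For $M\gg\sqrt n$ and $\log M\ll n$, the minimax excess risk over all data-driven convex weights is $2\sigma K\sqrt{2\log(M/\sqrt n)/n}$ with $K^2=(AF+B)^2+2\sigma^2A^2$. Here $A$, $B$ and $F$ bound the matrices, the intercepts and the mean. In this regime Mallows' $C_p$ attains the exact constant. Estimators that may leave the convex hull do better. Their exact constant is obtained by replacing $K^2$ with $K^2-F^2$ when $AB\ge F$, and the same formula is correct to within a factor $\sqrt{9/8}$ otherwise.
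\end{abstract}

\section{Introduction}\label{sec:intro}

Averaging several estimators with weights learned from the data is a standard alternative to selecting one of them. The candidates are often affine in the response, as least squares, ridge and kernel smoothers are, and the weights are usually fitted on the sample that produced the candidates. The best-known rule of this kind minimizes the $C_p$ criterion of \citet{Mallows} over the simplex \citep{Hansen}. This paper asks exactly how much risk must be paid for learning the weights, and whether that rule pays more than is necessary.

\subsection{Motivation}

The minimax theory of aggregation goes back to \citet{Nem}, \citet{Tsy} and \citet{Yang}. For $M$ bounded deterministic candidates, the cost of competing with the best convex combination has order $M/n$ when $M\le\sqrt n$, and order $\sqrt{\log(eM/\sqrt n)/n}$ for larger $M$. Least squares over the convex hull attains these rates \citep{Lecue,Bellec19}.

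Affine candidates computed from the aggregation sample were first studied with the best single candidate as the benchmark \citep{LB,DS,Dai,Bellec18}. For the convex benchmark, upper bounds were given by \citet{Bellec18} and \citet{Peng25}. The rate was settled by \citet{Peng26}, who proved that the deterministic rates persist and that Mallows' $C_p$ achieves them.

Those bounds contain unspecified constants, and for large $M$ the upper and lower bounds depend differently on the noise level and on the size of the signal. They therefore cannot separate two rate-optimal criteria, and they do not show whether reusing the sample has a cost. Both questions call for an exact asymptotic result of the kind that \citet{Pinsker} obtained for ellipsoids.

\subsection{Contributions}

We work with Gaussian noise and with the classes of means and candidates used by \citet{Peng26}.
\begin{enumerate}
\item For $1\ll M\ll\sqrt n$, the minimax excess risk is $(2+o(1))\sigma^2M/n$. It is attained by a new criterion, which is still a convex quadratic program. Its oracle inequality is non-asymptotic and needs no bound on the mean or on the intercepts.
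\item In the same regime, the worst-case excess risk of Mallows' $C_p$ is at least $(2+2A-o(1))\sigma^2M/n$, where $A\ge1$ bounds the operator norms.
\item For $M\gg\sqrt n$ and $\log M\ll n$, we find the exact minimax excess risk over all data-driven convex weights, for all values of the parameters. Mallows' $C_p$ attains it.
\item In that regime, a small explicit shift of the Mallows aggregate lowers the constant. The shifted estimator is asymptotically minimax among all estimators when $AB\ge F$, and it is always within a factor $\sqrt{9/8}<1.061$ of the minimax value.
\end{enumerate}

\subsection{Other related work}

The first two results have a one-parameter precedent. For shrinkage of the response by a scalar, the known excess-risk bounds are $2\sigma^2$ for the James--Stein estimator \citep{DJ95} and $4\sigma^2$ for tuning by $C_p$ \citep{TR}. The latter paper studies the degrees of freedom used up by tuning, and our correction concerns the way these vary over the simplex. Its analysis uses the second-order Stein identity \citep{Nualart,BZ}.

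Our lower bounds also use known devices. The first is a weighted form of the van Trees argument \citep{GL}. The second uses the pilot coordinate of \citet{Peng26}, signals just below the detection threshold as in \citet{DJ94}, and a prior with one active index per block as in sparse superposition codes \citep{JB}. What is specific to affine candidates is that the signal is hidden in the covariance of the response as well as in its mean. The upper bound for large $M$ uses Maurey sampling, as do \citet{Bellec19} and \citet{Peng26}.

\subsection{Organization}

Section~\ref{sec:setup} defines the minimax quantities. Sections~\ref{sec:small} and~\ref{sec:large} treat small and large $M$, and Section~\ref{sec:disc} lists what remains open. The Appendix contains the proofs.

\section{Problem setup}\label{sec:setup}

\subsection{Setup and notation}

We observe
\[
Y=f+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
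\]
with $f\in\R^n$ unknown and $\sigma>0$ known. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n^2=\|\cdot\|^2/n$. An estimator $\tilde f$ has loss $L_n(\tilde f,f)=\|\tilde f-f\|_n^2$ and risk $R_n(\tilde f,f)=\E L_n(\tilde f,f)$.

A collection $\mathcal M$ consists of $M\ge2$ candidates $\hat f_j=\bA_jY+b_j$ with deterministic $\bA_j\in\R^{n\times n}$ and $b_j\in\R^n$. A vector subscript denotes a linear combination, so that $\bA_w=\sum_jw_j\bA_j$ and $\hat f_w=\sum_jw_j\hat f_j$. The simplex in $\R^M$ is $\W$. For fixed $F>0$, $A\ge1$ and $B\ge0$, put
\[
\mathcal F_n(F)=\{f:\|f\|_n\le F\},\qquad
\mathbb M_{M,A,B}=\Big\{\mathcal M:\max_j\|\bA_j\|_\op\le A,\ \max_j\|b_j\|_n\le B\Big\}.
\]
A \emph{convex aggregate} is an estimator $\hat f_{w(Y)}$, where $w(\cdot)$ is any measurable map into $\W$. The Mallows aggregate $\hat f_{\hat w}$ uses a minimizer $\hat w$ over $\W$ of
\[
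C_p(w)=\|Y-\hat f_w\|^2+2\sigma^2\tr(\bA_w).
\]
Limits are taken as $n\to\infty$, with $M=M_n$ and with $\sigma,F,A,B$ fixed. For $M\ge\sqrt n$ we write
\[
\ell=\log(eM/\sqrt n).
\]

\subsection{Definitions of minimax optimality}

The excess risk of $\tilde f$ is $\Delta(\tilde f,f)=R_n(\tilde f,f)-\min_{w\in\W}R_n(\hat f_w,f)$. The minimax excess risk is
\[
\Eall=\sup_{\mathcal M\in\mathbb M_{M,A,B}}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F_n(F)}\Delta(\tilde f,f),
\]
where the infimum is over all estimators. Define $\Eagg$ in the same way with the infimum restricted to convex aggregates, and $\Ecp$ with $\tilde f$ equal to the Mallows aggregate. Then $\Eall\le\Eagg\le\Ecp$.

For $A>1$, for $n$ and $M$ large, and for $\log M\le c_0n$, Theorems~1--3 of \citet{Peng26} give
\begin{equation}\label{eq:known}
\begin{aligned}
c\,\sigma^2M/n&\le\Eall\le\Ecp\le C\sigma^2M/n&&\text{if }M\le\sqrt n,\\
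c\,\sigma^2\sqrt{\ell/n}&\le\Eall\le\Ecp\le C(\sigma^2+F^2+B^2)\sqrt{\ell/n}&&\text{if }M>\sqrt n,
\end{aligned}
\end{equation}
with unspecified $c,C>0$ that depend on the parameters. Three questions remain.
\begin{description}
\item[Q1.] What are the exact constants in \eqref{eq:known}, and how do they depend on $\sigma,F,A,B$?
\item[Q2.] Does Mallows' $C_p$ attain them? If it does not, which procedure does?
\item[Q3.] Can an estimator gain by leaving the convex hull of the candidates?
\end{description}

\section{Convex aggregation in the small-$M$ regime}\label{sec:small}

\subsection{Lower bounds}

\begin{theorem}[Lower bound]\label{th:small-lower}
If $2\le M=o(\sqrt n)$, then $\Eall\ge(2-o(1))\,\sigma^2(M-1)/n$.
\end{theorem}

The proof uses only diagonal matrices of norm at most one, with zero intercepts. For Mallows' $C_p$ there is a larger lower bound.

\begin{theorem}[Lower bound for Mallows' $C_p$]\label{th:cp-lower}
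If $B>0$, $M\to\infty$ and $M=o(\sqrt n)$, then $\Ecp\ge(2+2A-o(1))\,\sigma^2M/n$.
\end{theorem}

The reason is the following. On the span of the candidates, the fitted weights may reproduce $Y$ whatever $\bA_w$ does there. The criterion still rewards a small trace of $\bA_w$ on that span, and it accepts bias elsewhere in exchange.

\subsection{Upper bounds}

We therefore remove that part of the trace. Let $X=[\hat f_1,\dots,\hat f_M]\in\R^{n\times M}$ and $\Gamma=(\tr(\bA_i^\top\bA_j))_{i,j\le M}$. Define the regularized projection
\[
P=X\big\{X^\top X+\sigma^2\big(M^{-1/5}\Gamma+A^2M^{6/5}I_M\big)\big\}^{-1}X^\top,
\]
and let $\tilde w$ minimize over $\W$ the corrected criterion
\begin{equation}\label{eq:corrected}
\widetilde C_p(w)=\|Y-\hat f_w\|^2+2\sigma^2\tr\{(I_n-P)\bA_w\}.
\end{equation}
Since $P$ does not depend on $w$, only the linear term of $C_p$ has changed.

\begin{theorem}[Upper bound]\label{th:small-upper}
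There is a universal constant $C$ with the following property. For all $n\ge1$, $M\ge2$ and $f\in\R^n$, and for every collection with $\max_j\|\bA_j\|_\op\le A$ and arbitrary intercepts,
\[
\E L_n(\hat f_{\tilde w},f)\le\E\min_{w\in\W}L_n(\hat f_w,f)+\frac{\sigma^2}{n}\big(2M+CA^2M^{4/5}\big).
\]
\end{theorem}

The benchmark here is the expected oracle loss, which is at most the oracle risk. Theorems~\ref{th:small-lower} and~\ref{th:small-upper} thus give the first exact constant.

\begin{corollary}\label{cor:small}
If $M\to\infty$ and $M=o(\sqrt n)$, then $\Eall\sim\Eagg\sim2\sigma^2M/n$.
\end{corollary}

This answers Q1--Q3 for small $M$. The constant does not depend on $F$, $A$ or $B$. A convex aggregate attains it, but for $B>0$ the Mallows aggregate loses a factor of at least $1+A$. For deterministic candidates, least squares has excess risk at most $\sigma^2M/n$, as Lemma~\ref{lem:basic} below shows at once. Reusing the sample therefore leaves the rate unchanged but does raise the constant.

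\section{Convex aggregation in the large-$M$ regime}\label{sec:large}

Define positive constants $K_0,K_1,K_2$ by
\[
K_0^2=(AF+B)^2+2\sigma^2A^2,\qquad K_1^2=K_0^2-F^2,\qquad
K_2^2=K_1^2+\frac{\sigma^2}{4}\Big(1-\frac{AB}{F}\Big)_+^2 .
\]
Since $K_1^2\ge2\sigma^2$, we have $K_2\le\sqrt{9/8}\,K_1$. Moreover, $K_2=K_1$ when $AB\ge F$.

\subsection{Lower bounds}

\begin{theorem}[Lower bound]\label{th:large-lower}
If $M/\sqrt n\to\infty$ and $\log M=o(n)$, then
\[
\Eagg\ge(2-o(1))\,\sigma K_0\sqrt{2\ell/n},\qquad
\Eall\ge(2-o(1))\,\sigma K_1\sqrt{2\ell/n}.
\]
\end{theorem}

\subsection{Upper bounds}

The first of these bounds is matched by the Mallows aggregate. For the second, let $\vartheta=\min\{1,AB/F\}$ and
\[
z=\frac{F}{AB}\sum_{j=1}^M\hat w_j\bA_j^\top b_j,
\]
with $z=0$ if $B=0$. The shifted Mallows estimator is
\begin{equation}\label{eq:shift}
\check f=\hat f_{\hat w}+\frac{\sigma}{K_2}\sqrt{\frac{2\ell}{n}}\;\Phi,\qquad
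\Phi=\vartheta z+(1-\vartheta)\frac{\hat f_{\hat w}+Y}{2}.
\end{equation}

\begin{theorem}[Upper bound]\label{th:large-upper}
Let $M\ge\sqrt n$ and $\epsilon=\log(e\ell)/\ell+\sqrt{\log(eM)/n}$. There are $C,\epsilon_0>0$, depending only on $A$, $B/\sigma$ and $F/\sigma$, such that the following holds when $\epsilon\le\epsilon_0$. For all $f\in\mathcal F_n(F)$ and $\mathcal M\in\mathbb M_{M,A,B}$,
\[
\Delta(\hat f_{\hat w},f)\le(2+C\epsilon)\,\sigma K_0\sqrt{2\ell/n},\qquad
\Delta(\check f,f)\le(2+C\epsilon)\,\sigma K_2\sqrt{2\ell/n}.
\]
\end{theorem}

The proof applies Maurey sampling to the noise process penalized by a small multiple of its own variance. The grid is much coarser than the one that gives the rate. On it the quadratic forms in the noise have nearly Gaussian exponential moments, so no constant is lost.

\begin{corollary}\label{cor:large}
If $M/\sqrt n\to\infty$ and $\log M=o(n)$, then
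\[
\Eagg\sim\Ecp\sim2\sigma\sqrt{(AF+B)^2+2\sigma^2A^2}\,\sqrt{\frac{2\log(M/\sqrt n)}{n}}.
\]
If also $AB\ge F$, then
\[
\Eall\sim2\sigma\sqrt{(AF+B)^2-F^2+2\sigma^2A^2}\,\sqrt{\frac{2\log(M/\sqrt n)}{n}}.
\]
If $AB<F$, the ratio of $\Eall$ to the last expression has all its limit points in $[1,\sqrt{9/8}]$.
\end{corollary}

The condition $AB\ge F$ covers the usual setting in which the mean and the intercepts obey the same bound. The answers to Q2 and Q3 are now the opposite of those for small $M$: no choice of convex weights improves on Mallows' $C_p$, while leaving the hull does. The gain can be large. For linear contractions ($A=1$, $B=0$), the limit points of $\Eall/\sqrt{\ell/n}$ lie in $[4\sigma^2,3\sqrt2\,\sigma^2]$ for every $F$, whereas $\Ecp/\sqrt{\ell/n}\to2\sigma\sqrt{2F^2+4\sigma^2}$. In both cases the dependence on $F$ is of smaller order than the factor $F^2$ in \eqref{eq:known}.

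\section{Discussion}\label{sec:disc}

The factor $2$ in Corollary~\ref{cor:small} and the term $2\sigma^2A^2$ in Corollary~\ref{cor:large} have the same origin. For symmetric $\bA$, the form $\xi^\top\bA\xi$ has variance $2\sigma^2\E\|\bA\xi\|^2$, while for deterministic $b$ the form $\xi^\top b$ has variance $\sigma^2\|b\|^2$. The lower bounds show that no estimator avoids this doubling.

Our results concern expectations under Gaussian noise. The upper bounds of \citet{Peng26} also hold in probability and for sub-Gaussian noise, and we do not sharpen those versions. We also do not identify the constant when $M$ is bounded, when $M\asymp\sqrt n$, or when $\log M\asymp n$. For unrestricted estimators with large $M$ and $AB<F$, a gap of at most $\sqrt{9/8}$ remains.

\appendix
\section*{Appendix}

Dividing $Y,f,b_j,F,B$ by $\sigma$, we assume $\sigma=1$ in all proofs. For $u\in\R^M$ we write
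\[
V_u=Xu=a_u+\bA_u\xi,\qquad a_u=\bA_uf+b_u,\qquad
\rho(u)^2=\|a_u\|^2+\|\bA_u\|_\F^2 .
\]
With $G=X^\top X$, we have $\|V_u\|^2=u^\top Gu$ and $\rho(u)^2=u^\top(\E G)u$. The value of $C$ may change from line to line.

\section{Proof of Theorem~\ref{th:small-lower}}

\subsection{Preliminaries}

\begin{lemma}[Priors concentrated on the ball]\label{lem:prior}
Let $\pi_n$ be priors with $\int\|f\|^4d\pi_n=O(n^2)$ and $\pi_n\{f\notin\mathcal F_n(F)\}\le e^{-cn}$ for some $c>0$. For any sequence of collections in $\mathbb M_{M,A,B}$,
\[
\inf_{\tilde f}\sup_{f\in\mathcal F_n(F)}n\Delta(\tilde f,f)\ge\inf_{\tilde f}\int n\Delta(\tilde f,f)\,d\pi_n-o(1).
\]
The two infima may both be over all estimators, or both over convex aggregates.
\end{lemma}

\begin{proof}
On the left, an unrestricted estimator may be replaced by its projection onto $\mathcal F_n(F)$. A convex aggregate has norm at most $A\|Y\|+B\sqrt n$. In either case $|n\Delta(\tilde f,f)|\le C(n+\|f\|^2)$ for all $f\in\R^n$. By the Cauchy--Schwarz inequality, conditioning $\pi_n$ on $\mathcal F_n(F)$ changes the integral by $O(ne^{-cn/2})$.
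\end{proof}

\subsection{Proof of the main result}

\step{Step 1: Candidates and prior.}
Put $p=M-1$. Let $m$ be the least power of two with $m\ge M$, and let $d=m\lfloor n/m\rfloor$, so that $d\sim n$. Repeating $p$ rows of an $m\times m$ Hadamard matrix gives diagonal $d\times d$ sign matrices $D_1,\dots,D_p$ with $\tr(D_iD_j)=d\,\mathbf 1_{i=j}$. The mean and the candidates will vanish on the last $n-d$ coordinates. Those coordinates are independent noise, so we condition on them and work in $\R^d$.

Fix $0<a<\min\{1,F^2\}/8$. Take $\bA_j=aI+D_j/2$ for $j\le p$, $\bA_M=aI$, and zero intercepts. Let $h=a/p$, and let $u_1,\dots,u_p$ be independent with density $\varphi(x)=(2/h)\sin^2(\pi x/h)$ on $[0,h]$. Put
\[
\Omega_u=(1-a)I-D_u,\qquad\text{so that}\qquad(1-2a)I\preceq\Omega_u\preceq I.
\]
Given $u$, draw $f\sim N(0,\Omega_u^{-1}-I)$. This covariance is at most $4aI$, so $\mathbb P(\|f\|^2>nF^2)\le\mathbb P(\chi_n^2>2n)$ and Lemma~\ref{lem:prior} applies.

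We have $Y\mid u\sim N(0,\Omega_u^{-1})$ and $\E[f\mid Y,u]=g_u(Y):=(aI+D_u)Y$. The estimator $g_u$ is the convex combination with weights $2u_1,\dots,2u_p$ and $1-2\sum_ju_j$. Hence the prior average of $n\Delta(\tilde f,f)$ is at least
\begin{equation}\label{eq:bayes-small}
\E\|\tilde f-f\|^2-\E\|g_u(Y)-f\|^2=\E\|\tilde f-g_u(Y)\|^2 .
\end{equation}

\step{Step 2: A weighted van Trees inequality.}
We may assume that \eqref{eq:bayes-small} is finite. Let $\mathsf p(u,y)$ be the joint density, let $S_j=\partial_{u_j}\log\mathsf p$, and let $\Psi=\sum_jS_jD_jY$. Since $\varphi$ vanishes at $0$ and $h$, integration by parts in $u_j$ gives
\begin{equation}\label{eq:vt1}
\E\langle\tilde f-g_u(Y),\Psi\rangle=\sum_j\E\|D_jY\|^2\ge pd.
\end{equation}
Since $\varphi'$ also vanishes there, $\int\partial_{u_i}\partial_{u_j}\mathsf p\,du=0$. Thus $\E[S_iS_j\mid Y]=\E[-\partial_{u_i}S_j\mid Y]$. Direct differentiation gives
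\[
-\partial_{u_i}S_j=J_{ij}(u)+\mathbf 1_{i=j}\,\kappa(u_j),\qquad
J_{ij}(u)=\tfrac12\tr(\Omega_u^{-1}D_i\Omega_u^{-1}D_j),
\]
where $\kappa=-(\log\varphi)''\ge0$ and $\E\kappa(u_j)=4\pi^2/h^2$. For $v\in\R^p$,
\[
v^\top J(u)v=\tfrac12\|\Omega_u^{-1/2}D_v\Omega_u^{-1/2}\|_\F^2\le\frac{d\|v\|^2}{2(1-2a)^2}.
\]
The matrix $(\langle D_iY,D_jY\rangle)_{ij}$ is positive semidefinite with diagonal entries $\|Y\|^2$, and $\E[\|Y\|^2\mid u]\le d/(1-2a)$. Therefore
\begin{equation}\label{eq:vt2}
\E\|\Psi\|^2=\sum_{i,j}\E\big[\langle D_iY,D_jY\rangle(-\partial_{u_i}S_j)\big]
\le\frac{pd}{1-2a}\Big\{\frac{d}{2(1-2a)^2}+\frac{4\pi^2p^2}{a^2}\Big\}.
\end{equation}
As $p^2=o(d)$, the Cauchy--Schwarz inequality and \eqref{eq:vt1}--\eqref{eq:vt2} bound \eqref{eq:bayes-small} below by $2p(1-2a)^3(1-o(1))$, uniformly in $\tilde f$. Apply Lemma~\ref{lem:prior} and then let $a\downarrow0$.\qed

\section{Proof of Theorem~\ref{th:cp-lower}}

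Let $d=M-2$. Take orthonormal vectors $e_0,\dots,e_d$, write $Y_j=e_j^\top Y$, and let $P_0$ be the orthogonal projection onto the span of $e_1,\dots,e_d$. The candidates are
\[
\hat f_+=P_0Y+e_0,\qquad \hat f_-=-AP_0Y,\qquad \hat f_j=B\sqrt n\,e_j\quad(1\le j\le d).
\]
Fix $a\in(0,1)$. Put $\phi=(1+A-a)d$, $L=(\sqrt n/M)^{1/4}$ and $f=\phi e_0+L\sum_{j=1}^de_j$. For large $n$, the collection lies in $\mathbb M_{M,A,B}$ and $f\in\mathcal F_n(F)$. Up to a term that does not depend on $w$, the criterion $C_p(w)$ equals
\[
H(w)=\|P_0(Y-\hat f_w)\|^2-2Y_0w_++w_+^2+2d\{w_++A(1-w_-)\}.
\]

Consider the weights $\bar w_+=0$, $\bar w_j=(1+A)(Y_j)_+/(B\sqrt n)$ and $\bar w_-=1-\eta$, where $\eta=\sum_{j=1}^d\bar w_j$. Since $\eta=O_P(LM/\sqrt n)=O_P(L^{-3})$ and $L\to\infty$, they lie in $\W$ with probability tending to one. They satisfy
\[
P_0(Y-\hat f_{\bar w})=-(1+A)\sum_{j=1}^d(-Y_j)_+e_j-A\eta P_0Y.
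\]
The first term has expected squared norm $o(d)$, and the second has squared norm $O_P(L^{-4}d)$. Hence $H(\hat w)\le o_P(d)$.

On the other hand, $1-w_-\ge w_+$ on $\W$ and $Y_0=\phi+O_P(1)$, so
\[
H(\hat w)\ge\|P_0(Y-\hat f_{\hat w})\|^2+2\hat w_+\{ad+O_P(1)\}.
\]
It follows that $\hat w_+=o_P(1)$ and $\|P_0(Y-\hat f_{\hat w})\|^2=o_P(d)$. Consequently,
\[
\|\hat f_{\hat w}-f\|^2-\phi^2=\|P_0(\hat f_{\hat w}-f)\|^2-2\phi\hat w_++\hat w_+^2=d+o_P(d).
\]
This variable is at least $-2(1+A)d$, so Fatou's lemma gives $\E\|\hat f_{\hat w}-f\|^2\ge\phi^2+d-o(d)$. Since $\E\|\hat f_+-f\|^2=d+(\phi-1)^2$, we get $n\Delta(\hat f_{\hat w},f)\ge2\phi-o(d)$. Let $a\downarrow0$.\qed

\section{Proof of Theorem~\ref{th:small-upper}}

\subsection{Preliminaries}

The first lemma is the usual strong convexity inequality \citep{Bellec18,Peng26}, with a general linear term.

\begin{lemma}[Basic inequality]\label{lem:basic}
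Let $c\in\R^M$, possibly depending on $Y$, and let $w'$ minimize $\|Y-Xw\|^2+2c^\top w$ over $\W$. For $w\in\W$ and $u=w'-w$,
\[
\|\hat f_{w'}-f\|^2-\|\hat f_w-f\|^2\le2\xi^\top V_u-2c^\top u-\|V_u\|^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $2\langle\hat f_{w'}-f,V_u\rangle-\|V_u\|^2$. First-order optimality gives $\langle\hat f_{w'}-Y,V_u\rangle+c^\top u\le0$.
\end{proof}

We use three published results. Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\R^N$. For a smooth bounded map $U:\R^N\to\R^N$ with bounded Jacobian $\nabla U$, put $\delta(U)=\gamma^\top U(\gamma)-\dv U(\gamma)$. The second-order Stein identity \citep[Proposition~1.3.1]{Nualart} states that
\begin{equation}\label{eq:stein2}
\E\,\delta(U)^2=\E\|U(\gamma)\|^2+\E\tr\{(\nabla U(\gamma))^2\}.
\end{equation}
Meyer's inequality \citep[Proposition~1.5.4]{Nualart} gives, with $C$ independent of $N$,
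\begin{equation}\label{eq:meyer}
(\E|\delta(U)|^{10})^{1/10}\le C\big(\sup\|U\|+\sup\|\nabla U\|_\F\big).
\end{equation}
Finally, let $H$ be a matrix-valued polynomial on $\R^N$ and let $\varphi$ be convex and Lipschitz. The Maurey--Pisier inequality \citep[Theorem~2.2]{Pisier} states that
\begin{equation}\label{eq:pisier}
\E\varphi\big(H(\gamma)-\E H(\gamma)\big)\le\E\varphi\Big(\frac\pi2\sum_k\gamma_k'\,\partial_kH(\gamma)\Big).
\end{equation}

\begin{lemma}[Comparison of norms]\label{lem:norms}
Let $Z=\sup_{\|u\|_1\le2}\{|\|V_u\|^2-\rho(u)^2|-\rho(u)^2/2\}$. Then $Z\ge0$ and $\E Z\le CA^2M$ for a universal $C$.
\end{lemma}

\begin{proof}
Taking $u=0$ shows that $Z\ge0$. The variable $Z$ is a convex Lipschitz function of $G-\E G$, and so it is integrable. Let $\xi'$ be an independent copy of $\xi$, let $P_X$ be the orthogonal projection onto the range of $X$, and put $Z_0=\max_j\|P_X\bA_j\xi'\|$. For $\|u\|_1\le2$,
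\[
\pi|\langle V_u,\bA_u\xi'\rangle|\le2\pi\|V_u\|Z_0\le\|V_u\|^2/3+3\pi^2Z_0^2,
\qquad \|V_u\|^2/3-\rho(u)^2/2\le Z/3 .
\]
Hence \eqref{eq:pisier} gives
\[
\E Z\le\E\sup_{\|u\|_1\le2}\{\pi|\langle V_u,\bA_u\xi'\rangle|-\rho(u)^2/2\}\le\E Z/3+3\pi^2\E Z_0^2 .
\]
The matrix $P_X\bA_j$ is independent of $\xi'$, has rank at most $M$, and has norm at most $A$. Thus $\E\exp\{\|P_X\bA_j\xi'\|^2/(4A^2)\}\le2^{M/2}$, and $\E Z_0^2\le4A^2\log(M2^{M/2})\le CA^2M$.
\end{proof}

\subsection{Proof of the main result}

Put $\alpha=M^{-1/5}$, $\lambda=A^2M/\alpha$ and $Q=(G+\alpha\Gamma+\lambda I)^{-1}$, so that $P=XQX^\top$. Let $\dot X_k=\partial X/\partial\xi_k=[\bA_1e_k,\dots,\bA_Me_k]$. Then
\begin{equation}\label{eq:small-deriv}
\sum_k\dot X_k^\top\dot X_k=\Gamma,\qquad
\sum_k\dot X_kQ\dot X_k^\top\preceq\lambda^{-1}\sum_j\bA_j\bA_j^\top\preceq\alpha I_n .
\end{equation}

\step{Step 1: A trace bound.}
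We show that
\begin{equation}\label{eq:tau}
\tau:=\E\tr(Q\Gamma)\le(1+6\alpha)M.
\end{equation}
Let $\Xi=\sum_k\xi_k\dot X_k$, and let $T$ be either $X$ or $\Xi$. In both cases $\partial_kT=\dot X_k$. Gaussian integration by parts gives
\[
\E\tr(Q\Xi^\top T)=\tau+\E\sum_k\tr\{(\partial_kQ)\dot X_k^\top T\},\qquad
\partial_kQ=-Q(\dot X_k^\top X+X^\top\dot X_k)Q.
\]
The $k$th summand is at most $2\|Q^{1/2}\dot X_k^\top XQ^{1/2}\|_\F\|Q^{1/2}\dot X_k^\top TQ^{1/2}\|_\F$ in absolute value. By \eqref{eq:small-deriv}, $\sum_k\|Q^{1/2}\dot X_k^\top TQ^{1/2}\|_\F^2\le\alpha\tr(QT^\top T)$. Since $\tr(QG)\le M$, we obtain
\[
|\E\tr(Q\Xi^\top T)-\tau|\le2\alpha\sqrt M\,\{\E\tr(QT^\top T)\}^{1/2}.
\]
Put $y=\{\E\tr(Q\Xi^\top\Xi)\}^{1/2}$, so that $\E\tr(Q\Xi^\top X)\le y\sqrt M$. The two choices of $T$ give
\[
\tau\le y\sqrt M+2\alpha M,\qquad y^2\le\tau+2\alpha y\sqrt M .
\]
Thus $y^2\le(1+2\alpha)y\sqrt M+2\alpha M$. This forces $y\le(1+4\alpha)\sqrt M$, and \eqref{eq:tau} follows.

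\step{Step 2: Representation of the corrected noise.}
Let $N=n+2M$ and
\[
\bar X=\begin{pmatrix}X\\ \sqrt\alpha\,\Gamma^{1/2}\\ \sqrt\lambda\,I_M\end{pmatrix}\in\R^{N\times M},\qquad
\Pi=\bar XQ\bar X^\top,\qquad\Pi^\perp=I_N-\Pi .
\]
Since $\bar X^\top\bar X=Q^{-1}$, the matrix $\Pi$ is an orthogonal projection of rank $M$. Its upper left block is $P$. Extend $\xi$ to a standard Gaussian vector $\gamma\in\R^N$, and regard $\bar X$ and $\Pi$ as functions of $\gamma$. The Jacobian of $\bar Xu$ is $\bar\bA_u$, the matrix $\bA_u$ padded with zeros. Define $\zeta\in\R^N$ by $\zeta_i=\E[\delta(\Pi e_i)\mid\xi]$. Equivalently,
\[
\zeta=\Pi\binom{\xi}{0}-\dv\Pi,\qquad(\dv\Pi)_i=\sum_k\partial_k\Pi_{ki}.
\]
Taking the divergence of the identity $\Pi\bar Xu=\bar Xu$ gives $\langle\dv\Pi,\bar Xu\rangle+\tr(P\bA_u)=\tr\bA_u$. Hence, simultaneously for all $u\in\R^M$,
\begin{equation}\label{eq:repr}
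\xi^\top V_u-\tr\{(I-P)\bA_u\}=\langle\zeta,\bar Xu\rangle .
\end{equation}

\step{Step 3: Moments of $\zeta$.}
Differentiation gives
\begin{equation}\label{eq:dPi}
\partial_k\Pi=\Pi^\perp(\partial_k\bar X)Q\bar X^\top+\bar XQ(\partial_k\bar X)^\top\Pi^\perp .
\end{equation}
Apply each of the two terms to $e_i$ and sum the squared norms over $k$. With $v=Q\bar X^\top e_i$, the first sum is at most $v^\top\Gamma v\le\alpha^{-1}v^\top Q^{-1}v=\alpha^{-1}\Pi_{ii}\le\alpha^{-1}$. The second is at most $\alpha$, by \eqref{eq:small-deriv}. So $\|\nabla(\Pi e_i)\|_\F\le2\alpha^{-1/2}$. Jensen's inequality and \eqref{eq:meyer} now give
\begin{equation}\label{eq:zeta-max}
\E\max_{n+M<i\le N}|\zeta_i|\le CM^{1/10}\alpha^{-1/2}.
\end{equation}

For the second moment, fix a value of $\gamma$. The vectors $o_j=\bar XQ^{1/2}e_j$, $j\le M$, form an orthonormal basis of the range of $\Pi$. With $D_j=\Pi^\perp\bar\bA_{Q^{1/2}e_j}$, equation \eqref{eq:dPi} reads
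\[
\partial_k\Pi_{li}=\sum_j\{(D_j)_{lk}(o_j)_i+(o_j)_l(D_j)_{ik}\}.
\]
Since $o_j^\top D_m=0$ for all $j$ and $m$, the mixed products vanish in
\[
\sum_i\tr\{(\nabla(\Pi e_i))^2\}=\sum_{i,k,l}\partial_k\Pi_{li}\,\partial_l\Pi_{ki}
=\sum_j\tr(D_j^2)+\sum_{j,m}\langle D_jo_m,D_mo_j\rangle .
\]
Here $\tr(D_j^2)=\tr\{(D_j\Pi^\perp)^2\}\le\|D_j\Pi^\perp\|_\F^2$, and the last sum is at most $\sum_{j,m}\|D_jo_m\|^2=\sum_j\|D_j\Pi\|_\F^2$. The total is therefore at most $\sum_j\|D_j\|_\F^2\le\tr(Q\Gamma)$. Sum \eqref{eq:stein2} over the columns of $\Pi$, and use Jensen's inequality and \eqref{eq:tau}. This gives
\begin{equation}\label{eq:zeta-two}
\E\|\zeta\|^2\le M+\tau\le(2+6\alpha)M .
\end{equation}

\step{Step 4: Completion of the proof.}
Let $w^\circ$ minimize the loss over $\W$ and put $u=\tilde w-w^\circ$, so that $\|u\|_1\le2$. By Lemma~\ref{lem:basic} and \eqref{eq:repr}, the difference $\|\hat f_{\tilde w}-f\|^2-\|\hat f_{w^\circ}-f\|^2$ is at most
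\[
2\|\zeta\|\big(\|V_u\|^2+\alpha\|\bA_u\|_\F^2\big)^{1/2}+4\sqrt\lambda\max_{i>n+M}|\zeta_i|-\|V_u\|^2 .
\]
By the definition of $Z$, we have $\|\bA_u\|_\F^2\le\rho(u)^2\le2\|V_u\|^2+2Z$. Using $2xy\le(1+2\alpha)x^2+y^2/(1+2\alpha)$, we bound the last display by
\[
(1+2\alpha)\|\zeta\|^2+2\alpha Z+4\sqrt\lambda\max_{i>n+M}|\zeta_i| .
\]
By Lemma~\ref{lem:norms}, \eqref{eq:zeta-max} and \eqref{eq:zeta-two}, its expectation is at most
\[
2M+C\alpha A^2M+CAM^{3/5}/\alpha\le2M+CA^2M^{4/5}.
\]
Dividing by $n$ proves the theorem.\qed

\section{Proof of Theorem~\ref{th:large-lower}}

\subsection{Preliminaries}

The next lemma follows from the net argument commonly used for restricted isometries \citep{Baraniuk}.

\begin{lemma}[Incoherent orthogonal matrices]\label{lem:orth}
For all $d\ge1$ and $p\ge2$ there are orthogonal $d\times d$ matrices $H_1,\dots,H_p$ such that, with a universal $C$,
\[
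\|H_u\|_\op\le C\big(\|u\|+\|u\|_1\sqrt{\log(p)/d}\,\big)\qquad\text{for all }u\in\R^p .
\]
\end{lemma}

\begin{proof}
If $\log p>d$, the triangle inequality suffices. Otherwise let $m=\min\{p,\lfloor d/\log p\rfloor\}$, and draw the $H_j$ independently from Haar measure. For unit vectors $x,y$, the variable $x^\top H_jy$ is distributed as a coordinate of a uniform point on the sphere. It is symmetric, and its even moments are at most those of $N(0,1/d)$. Hence $\mathbb P(x^\top H_uy>5)\le e^{-25d/2}$ for every unit vector $u$.

Take $1/4$-nets for $x$, for $y$, and for unit vectors $u$ on each support of size $m$. There are at most $9^{2d}(9p)^m\le e^{10d}$ triples. So some realization has $x^\top H_uy\le5$ on the nets, and then $\|H_u\|_\op\le20\|u\|$ for all $m$-sparse $u$. This proves the lemma if $m=p$. If $m<p$, sort the entries of $u$ by decreasing modulus and cut them into groups of size $m$. The Euclidean norms of the groups sum to at most $\|u\|+\|u\|_1/\sqrt m$.
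\end{proof}

\subsection{Proof of the main result}

Fix $0<a<\min\{1,F^2\}/9$ and $L\ge1$. Constants may depend on $a,A,B,F$ but not on $L$, and $n$ is large. Put $F_a=\sqrt{F^2-9a}$ and $R=AF_a+B$. We prove both bounds together. Take $\mu=0$ for convex aggregates and $\mu=F_a$ for unrestricted estimators, and set
\[
r=\sqrt{R^2-\mu^2},\quad K=\sqrt{r^2+2A^2},\quad t=\frac{1-3a}{K}\sqrt{\frac{2\ell}{n}},\quad
k=\Big\lceil L\sqrt{\frac n\ell}\,\Big\rceil,\quad N=\Big\lfloor\frac M{2k}\Big\rfloor .
\]
The assumptions on $M$ give $\ell\to\infty$, $k\log M=o(n)$, $t^2k\to0$ and $\log(2N)\ge\ell$.

\step{Step 1: Candidates.}
Take a unit vector $e_0$ and subspaces $E_1,E_2$, all mutually orthogonal, with dimensions $d_1=\lfloor an\rfloor$ and $d_2=2\lfloor(n-1-d_1)/2\rfloor$. Let $Y_0=e_0^\top Y$ and $\xi_0=e_0^\top\xi$, and let $Y_1,Y_2$ be the projections of $Y$ onto $E_1,E_2$.

Apply Lemma~\ref{lem:orth} twice with $p=kN$. In dimension $d_1$, the first columns of the matrices give unit vectors $v_j\in E_1$. In dimension $d_2/2$, the matrices give symmetric orthogonal maps $O_j=\left(\begin{smallmatrix}0&H_j\\H_j^\top&0\end{smallmatrix}\right)$ of $E_2$. For all $u\in\R^p$,
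\begin{equation}\label{eq:rip}
\|v_u\|+\|O_u\|_\op\le C\big(\|u\|+\|u\|_1\sqrt{\log(M)/n}\,\big).
\end{equation}
For $j\le p$ and $\varepsilon=\pm1$, define
\[
\hat f_{j,\varepsilon}=(AY_0+B\sqrt n)\,\frac{\mu e_0+\varepsilon rv_j}{R}+\{aI+\varepsilon(A-a)O_j\}Y_2,
\]
and repeat candidates until there are $M$. The vector $(\mu e_0+\varepsilon rv_j)/R$ has norm one. The linear parts of the two summands have norm at most $A$, act on orthogonal subspaces, and have orthogonal ranges. So the collection belongs to $\mathbb M_{M,A,B}$.

\step{Step 2: Prior.}
Divide $\{1,\dots,p\}$ into $k$ blocks of size $N$. Call $u$ \emph{admissible} if each block contains at most one nonzero entry, of modulus at most one. For such $u$, \eqref{eq:rip} gives $\|v_u\|+\|O_u\|_\op\le C\sqrt k$. As $t^2k\to0$, the operator
\[
\Omega_u=(1-a)I-2tAO_u
\]
on $E_2$ satisfies $(1-2a)I\preceq\Omega_u\preceq I$.

Draw $u$ by placing, independently in each block, a uniform sign at a uniform position. Given $u$, let
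\[
f=F_a\sqrt n\,e_0+tr\sqrt n\,v_u+f_2,\qquad f_2\sim N(0,\Omega_u^{-1}-I)\text{ on }E_2 .
\]
The middle term has squared norm $o(n)$, and $\mathbb P(\|f_2\|^2>8an)\le\mathbb P(\chi^2_n>2n)$. So Lemma~\ref{lem:prior} applies.

\step{Step 3: The active indices cannot be found.}
We show that $\bar u=\E[u\mid Y]$ satisfies
\begin{equation}\label{eq:nothing}
\E\|\bar u\|^2=o(k).
\end{equation}
For admissible $u$, the laws of $Y$ given $u$ belong to one exponential family. Relative to the law at $u=0$, their densities are proportional to $\exp(t\sum_ju_jT_j)$, where $T_j=r\sqrt n\,v_j^\top Y_1+AY_2^\top O_jY_2$. Under each of these laws,
\begin{equation}\label{eq:varT}
t^2\operatorname{Var}(T_j)=t^2\big[nr^2+2A^2\tr\{(O_j\Omega_u^{-1})^2\}\big]\le\frac{t^2nK^2}{(1-2a)^2}\le2(1-a)\ell .
\end{equation}

Fix a block and condition on the entries of $u$ outside it. Let $u^-$ be $u$ with this block set to zero, and let $\mathsf p_*$ be the density of $Y$ at $u^-$. Let $\mathsf p_\iota$ be the densities for the $2N$ possible values $\iota=(j,\varepsilon)$ of the block. Write $\psi(x)$ for the log-normalizer at $u^-+x\varepsilon e_j$. By \eqref{eq:varT}, $\psi''\le2(1-a)\ell$ on $[0,1]$. Under $\mathsf p_\iota$, the variable $\log(\mathsf p_\iota/\mathsf p_*)$ has mean $\int_0^1x\psi''(x)\,dx\le(1-a)\ell$ and variance $\psi''(1)\le2\ell$.

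Put $\Lambda=e^{(1-a/2)\ell}$. By Chebyshev's inequality, the posterior probabilities $\pi_\iota$ given $(Y,u^-)$ satisfy
\[
\E\big[\max_\iota\pi_\iota\mid u^-\big]=\frac1{2N}\int\max_\iota\mathsf p_\iota
\le\frac{\Lambda}{2N}+\frac1{2N}\sum_\iota\int_{\mathsf p_\iota>\Lambda\mathsf p_*}\mathsf p_\iota
\le e^{-a\ell/2}+\frac{8}{a^2\ell}.
\]
On the chosen block, $\E[u\mid Y,u^-]$ has squared norm at most $\sum_\iota\pi_\iota^2\le\max_\iota\pi_\iota$. Jensen's inequality removes the conditioning on $u^-$. Summing over the $k$ blocks proves \eqref{eq:nothing}.

\step{Step 4: The risk of any estimator.}
Put $f^\circ=f-(F_a-\mu)\sqrt n\,e_0$. If $\mu=F_a$, then $f^\circ=f$. If $\mu=0$, every convex combination of the candidates is orthogonal to $e_0$, so its squared distances to $f$ and to $f^\circ$ differ by the constant $nF_a^2$. In both cases the excess risk may be computed with $f^\circ$ as the target. Define
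\[
g=\mu\sqrt n\,e_0+aY_2,\qquad U_u=r\sqrt n\,v_u+2AO_uY_2 .
\]
Then $\E[f^\circ\mid Y,u]=g+tU_u$ and $\E[f^\circ\mid Y]=g+tU_{\bar u}$. By \eqref{eq:rip} and $\|\bar u\|_1\le k$,
\[
\|U_{\bar u}\|^2\le C(n+\|Y_2\|^2)\{\|\bar u\|^2+k^2\log(M)/n\}.
\]
Since $\|\bar u\|^2\le k$, \eqref{eq:nothing} gives $\E\|\bar u\|^4=o(k^2)$. Also $\E\|Y_2\|^4\le Cn^2$. Hence $t^2\E\|U_{\bar u}\|^2=o(t^2nk)=o(\sqrt{n\ell})$. So every estimator satisfies
\begin{equation}\label{eq:any}
\E\|\tilde f-f^\circ\|^2\ge\E\|g-f^\circ\|^2-t^2\E\|U_{\bar u}\|^2=\E\|g-f^\circ\|^2-o(\sqrt{n\ell}).
\end{equation}

\step{Step 5: The risk of the oracle.}
Give weight $1/k$ to each candidate $\hat f_{j,u_j}$ with $u_j\ne0$. The resulting combination is $g+W_u/k+A\xi_0x_u$, where
\[
W_u=r\sqrt n\,v_u+(A-a)O_uY_2,\qquad x_u=(\mu e_0+rv_u/k)/R,\qquad\|x_u\|\le1 .
\]
The variable $\xi_0$ is independent of $(u,f,Y_2)$. So the prior average of $n$ times the oracle risk is at most
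\begin{equation}\label{eq:oracle}
\E\|g-f^\circ\|^2-\frac{2t}{k}\E\langle W_u,U_u\rangle+\frac1{k^2}\E\|W_u\|^2+A^2 .
\end{equation}
The signs are independent, so $\E\|v_u\|^2=k$ and $\E\|O_u\|_\F^2=kd_2$. As $\Omega_u^{-1}\succeq I$, it follows that
\[
\E\langle W_u,U_u\rangle\ge k\{nr^2+2A(A-a)d_2\}.
\]
Moreover, $\E\|W_u\|^2\le Cnk$. Subtract \eqref{eq:oracle} from \eqref{eq:any} and apply Lemma~\ref{lem:prior}. With $\mathcal E=\Eagg$ or $\mathcal E=\Eall$ according to the choice of $\mu$, we obtain
\[
\liminf\frac{\mathcal E}{\sqrt{\ell/n}}\ge2\sqrt2\,(1-3a)\,\frac{r^2+2A(A-a)(1-a)}{K}-\frac CL .
\]
Let $L\to\infty$ and then $a\downarrow0$. The right side tends to $2\sqrt2K_0$ if $\mu=0$, and to $2\sqrt2K_1$ if $\mu=F_a$.\qed

\section{Proof of Theorem~\ref{th:large-upper}}

\subsection{Preliminaries}

The two lemmas below are standard. We prove them because their constants matter.

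\begin{lemma}[Gaussian quadratic forms]\label{lem:mgf}
For $a\in\R^n$, $S\in\R^{n\times n}$ and $c\ge0$ with $2c\|S\|_\op<1$,
\[
\log\E\exp\{c(\xi^\top a+\xi^\top S\xi-\tr S)\}\le\frac{c^2(\|a\|^2+2\|S\|_\F^2)}{2(1-2c\|S\|_\op)}.
\]
For every $S$ and every $\beta\ge0$,
\[
\log\E\exp(-\beta\|a+S\xi\|^2)\le-\frac{\beta(\|a\|^2+\|S\|_\F^2)}{1+2\beta\|S\|_\op^2}.
\]
\end{lemma}

\begin{proof}
Diagonalize $(S+S^\top)/2$ for the first bound, and use a singular value decomposition of $S$ for the second. This reduces both to $n=1$. There the left sides equal
\[
\frac{c^2a^2}{2(1-2cS)}-cS-\frac12\log(1-2cS)\qquad\text{and}\qquad
-\frac{\beta a^2}{1+2\beta S^2}-\frac12\log(1+2\beta S^2).
\]
Now use $-x-\log(1-x)\le x^2/\{2(1-|x|)\}$ for $|x|<1$, and $\log(1+x)\ge x/(1+x)$ for $x\ge0$.
\end{proof}

\begin{lemma}[Maurey sampling]\label{lem:maurey}
Let $h$ be a random polynomial of degree at most two on $\R^M$, with homogeneous quadratic part $h_2$. Suppose that $\beta>0$ and $\E e^{\beta h(w)}\le1$ for all $w\in\W$. Then, for every integer $1\le k\le M$,
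\[
\E\sup_{w\in\W}\Big\{h(w)+\frac1k\sum_jw_jh_2(e_j-w)\Big\}\le\frac k\beta\log\frac{2eM}{k}.
\]
\end{lemma}

\begin{proof}
The expression in braces is the mean of $h$ at the average of $k$ independent vertices drawn with probabilities $w_j$. It is therefore at most the maximum of $h$ over all such averages. There are $\binom{M+k-1}{k}\le(2eM/k)^k$ of them. Bound the maximum of $e^{\beta h}$ by the sum and apply Jensen's inequality.
\end{proof}

\subsection{Proof of the main result}

Let $w^*$ minimize the risk over $\W$, and write $\hat f=\hat f_{\hat w}$ and $\hat u=\hat w-w^*$. Define
\[
q(u)=\xi^\top V_u-\tr\bA_u,\qquad s(u)^2=\|a_u\|^2+2\|\bA_u\|_\F^2,
\]
\[
v(w)=\sum_jw_js(e_j-w)^2=\sum_jw_js(e_j)^2-s(w)^2 .
\]
Let $K$ be $K_0$ or $K_2$, and put $t=\sqrt{2\ell/n}/K$ and $k=\lceil\sqrt n/\ell^{3/2}\rceil\le M$. Assume $\epsilon\le1/4$. Since $K^2\ge2$ and $\ell\le\log(eM)$,
\begin{equation}\label{eq:kt}
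kt\le1/\ell+\sqrt{\ell/n}\le\epsilon,\qquad
\log(2eM/k)\le\ell+\log2+\tfrac32\log\ell\le(1+2\epsilon)\ell .
\end{equation}

\step{Step 1: The noise process.}
Take $h(w)=2q(w-w^*)-kt\,s(w-w^*)^2$. We have $\|\bA_{w-w^*}\|_\op\le2A$ on $\W$. So the first bound of Lemma~\ref{lem:mgf}, with $c=kt/(1+4Akt)$, gives $\E e^{ch(w)/2}\le1$. By Lemma~\ref{lem:maurey} and \eqref{eq:kt},
\begin{equation}\label{eq:noise}
\E\{2q(\hat u)-kt\,s(\hat u)^2-t\,v(\hat w)\}\le\frac{2\ell}{t}(1+4A\epsilon)(1+2\epsilon)\le\frac{2\ell}{t}+C\epsilon\sqrt{n\ell}.
\end{equation}

\step{Step 2: Removal of the variance penalty.}
Now take $h(w)=\rho(w-w^*)^2/2-\|V_{w-w^*}\|^2$. The second bound of Lemma~\ref{lem:mgf} gives $\E e^{\beta h(w)}\le1$ with $\beta=1/(8A^2)$. Also,
\[
-\sum_jw_jh_2(e_j-w)\le\max_j\|\hat f_j\|^2\le(A\|Y\|+B\sqrt n)^2 .
\]
Apply Lemma~\ref{lem:maurey} with $m=\lceil\sqrt{n/\ell}\rceil$ in place of $k$. It gives $\E h(\hat w)\le C(m\ell+n/m)\le C\sqrt{n\ell}$. Since $s^2\le2\rho^2$,
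\[
\E s(\hat u)^2\le4\E\|V_{\hat u}\|^2+C\sqrt{n\ell}.
\]
By Lemma~\ref{lem:basic}, $n\Delta(\hat f,f)\le\E\{2q(\hat u)-\|V_{\hat u}\|^2\}$. Combining these two bounds with \eqref{eq:noise} and $4kt\le1$ gives
\begin{equation}\label{eq:master}
n\Delta(\hat f,f)\le\frac{2\ell}{t}+t\,\E v(\hat w)+C\epsilon\sqrt{n\ell}.
\end{equation}

\step{Step 3: The Mallows aggregate.}
We have $v(w)\le\max_js(e_j)^2\le nK_0^2$ and $2\ell/t+tnK^2=2K\sqrt{2n\ell}$. Taking $K=K_0$ in \eqref{eq:master} proves the first claim.

\step{Step 4: The shifted estimator.}
Take $K=K_2$, so that $\check f=\hat f+t\Phi$. We have $\|z\|\le F\sqrt n$, and hence $t^2\E\|\Phi\|^2\le C\ell\le C\epsilon\sqrt{n\ell}$. By \eqref{eq:master}, it suffices to prove
\begin{equation}\label{eq:goal}
\E\{v(\hat w)+2\langle\Phi,\hat f-f\rangle\}\le nK_2^2+C\epsilon n .
\end{equation}
Let $\theta=AB/F$, $\eta_1=\max_{i,j}(G_{ij}-\E G_{ij})$ and $\eta_2=\max_jq(e_j)-\xi^\top f$. Each of $G_{ij}-\E G_{ij}$ and $q(e_j)$ has the form $\xi^\top a+\xi^\top S\xi-\tr S$ with $\|a\|^2\le Cn$ and $\|S\|_\op\le A^2$. Lemma~\ref{lem:mgf} with $c=\sqrt{\log(eM)/n}/(4A^2)$ therefore gives
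\[
\max\{\E\eta_1,\E\eta_2\}\le\frac{2\log M}{c}+Ccn\le C\epsilon n .
\]

Since $s(\hat w)^2=\rho(\hat w)^2+\|\bA_{\hat w}\|_\F^2$ and $\rho(\hat w)^2\ge\|\hat f\|^2-\eta_1$, expanding $s(e_j)^2$ gives
\[
v(\hat w)\le A^2\|f\|^2+2\theta\langle z,f\rangle+nB^2+2nA^2-\|\hat f\|^2-\|\bA_{\hat w}\|_\F^2+\eta_1 .
\]
For the two parts of $\Phi$ we have
\begin{align*}
-\|\hat f\|^2+2\langle z,\hat f-f\rangle&\le\|z\|^2-2\langle z,f\rangle,\\
-\|\hat f\|^2+\langle\hat f+Y,\hat f-f\rangle&=-\|f\|^2+\xi^\top(\hat f-f)\le-\|f\|^2+\tr\bA_{\hat w}+\eta_2 .
\end{align*}
Combine them with weights $\vartheta$ and $1-\vartheta$, and use $(1-\vartheta)\tr\bA_{\hat w}-\|\bA_{\hat w}\|_\F^2\le n(1-\vartheta)^2/4$. This gives
\begin{align*}
v(\hat w)+2\langle\Phi,\hat f-f\rangle\le{}&(A^2-1+\vartheta)\|f\|^2+2(\theta-\vartheta)\langle z,f\rangle+\vartheta\|z\|^2\\
&+n\{B^2+2A^2+(1-\vartheta)^2/4\}+\eta_1+(1-\vartheta)\eta_2 .
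\end{align*}
The first three coefficients are nonnegative and sum to $A^2-1+2\theta$. Each of $\|f\|^2$, $\langle z,f\rangle$ and $\|z\|^2$ is at most $nF^2$. Finally,
\[
(A^2-1+2\theta)F^2+B^2+2A^2+(1-\vartheta)^2/4=K_2^2 .
\]
This proves \eqref{eq:goal} and the second claim.\qed

\end{document}
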